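\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\boldsymbol{E}}
\renewcommand{\P}{\boldsymbol{P}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\uo}{\underline{\omega}}

\begin{document}

\title{Zero returns and a squared-logarithmic price of pointwise adaptation in GARCH(1,1) quasi-likelihood estimation}
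\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the finite-sample theory of local GARCH estimation can go when the innovations may be close to zero. We study the Gaussian quasi-likelihood, maximized over a compact box, for a finite-variance GARCH(1,1) process with positive coefficients and a finite tail index. The squared innovations are nondegenerate and have an exponential moment. If zero returns have positive probability, the fitted log-likelihood exceeds $\zz$ with probability $\exp\{-(\Gamma+o(1))\sqrt{\zz}\}$ on the least favorable interval, with an explicit constant $\Gamma$. For independent, identically distributed innovations, the exponential bound used by \v{C}\'{\i}\v{z}ek, H\"ardle, and Spokoiny (2009) holds if and only if the squared innovations have a finite negative moment. Further, consider any estimate whose likelihood loss on $n$ homogeneous observations has a bounded $r$th moment, uniformly over all innovations obeying the conditional moment bounds. After a suitable structural break, its loss is at least $(1-o(1))(r\log n/\Gamma)^2$. This bound is attained, including the constant, when the tail index of the variance exceeds $2\max(r,1)$.
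\end{abstract}

\section{Introduction}\label{Sintro}

Volatility models with constant coefficients are often fitted to periods that contain structural breaks. The local parametric approach avoids this by searching, at each date, for the longest recent interval on which one parametric model is acceptable. It was developed for locally constant volatility by Mercurio and Spokoiny (2004) and Spokoiny (2009). \v{C}\'{\i}\v{z}ek, H\"ardle, and Spokoiny (2009), referred to as CHS below, carried it over to GARCH-type models, and H\"ardle et al.\ (2015) applied it to multiplicative error models.

The theory of CHS has three parts. Their Theorem 2.1 gives the fitted quasi log-likelihood an exponential tail on every interval, and it restricts the innovations through an exponential moment of their squares. Their Theorem 3.1 deduces that critical values of order $\log n$ control the risk of false alarms, where $n$ is the length of the longest interval. Their Theorem 4.4 bounds the loss of the adaptive estimate in terms of these critical values. The resulting logarithmic price agrees with the classical lower bounds for pointwise adaptation (Lepski, 1990; Brown and Low, 1996). One might therefore expect that only its constant remains to be found.

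An exponential moment, however, says little about small innovations. Berkes et al.\ (2003) assumed a power bound on their probability in the asymptotic analysis of the GARCH quasi-likelihood. Francq and Zako\"{\i}an (2004) showed that consistency and asymptotic normality do not need it. General finite-sample results (Golubev and Spokoiny, 2009; Spokoiny, 2012) do not settle whether it is needed for deviation bounds, since they assume exponential moments of the likelihood process itself. The question is relevant because zero returns are frequent in thinly traded and intraday series (Lesmond et al., 1999; Bandi et al., 2020).

We show that small innovations change the order of all three results, and we find the leading constants. The setting is the GARCH(1,1) model of Section~\ref{Spar}. Let $\beta_0$ be its GARCH coefficient, $\nu$ the tail index of its variance, and $p>0$ the largest conditional probability of a zero return. Put
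\begin{equation}\label{Gamma}
\Gamma=2\sqrt{\nu\{2\log(1/p)+\nu\log(1/\beta_0)\}}.
\end{equation}

First, the tail of the fitted log-likelihood, maximized over intervals, is $\exp\{-(\Gamma+o(1))\sqrt{\zz}\}$. For independent and identically distributed (i.i.d.) innovations, an exponential bound holds exactly under the condition of Berkes et al.\ (2003). Theorem 2.1 of CHS thus needs an additional assumption, once its ergodicity condition is read so as to admit Gaussian GARCH; see Remark~\ref{Rerg}.

Second, the critical values of the CHS procedure with loss power $r$ must asymptotically reach $98.7\%$ of $(r\log n/\Gamma)^2$ on their default grid. If $\nu>2\max(r,1)$, any fixed multiple of $(r\log n/\Gamma)^2$ larger than one is enough.

Third, no other procedure does better. If the risk under homogeneity is to be bounded uniformly over the conditional moment class, every estimate loses at least $(1-o(1))(r\log n/\Gamma)^2$ after some break. This is attainable when $\nu>2\max(r,1)$. A lower bound of order $\log^2n$ also holds for known i.i.d.\ innovations with a density, which is allowed to depend on $n$.

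The square root in the tail has the same origin as in the area under a random-walk excursion (Kulik and Palmowski, 2011; Duffy and Meyn, 2014): a path of height and length of order $\sqrt{\zz}$ encloses an area of order $\zz$. Here the likelihood collects this area only at dates with almost zero returns, which leads to a different constant. Our lower bounds for arbitrary estimates use the change-of-measure idea of Lepski (1990) and Brown and Low (1996).

Section~\ref{Spar} treats the fitted likelihood, Section~\ref{Scv} the critical values, and Section~\ref{Sprice} arbitrary estimates. All theorems are proved in the Appendix.

\section{Fitted likelihood in the parametric GARCH model}\label{Spar}

Given returns $Y_1,Y_2,\ldots$ and a parameter $\theta=(\omega,\alpha,\beta)^\top$, set $Y_t=0$ for $t\le0$ and
\begin{equation}\label{filter}
X_t(\theta)=\frac{\omega}{1-\beta}+\alpha\sum_{i\ge0}\beta^iY_{t-1-i}^2,
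\qquad\text{so that}\qquad
X_{t+1}(\theta)=\omega+\alpha Y_t^2+\beta X_t(\theta).
\end{equation}
The parameter set is $\Theta=[\uo,\overline\omega]\times[0,\overline\alpha]\times[0,\overline\beta]$ with $\uo>0$ and $\overline\beta<1$. The quasi log-likelihood on an interval $I$ of positive integers is
\[
L_I(\theta)=-\frac12\sum_{t\in I}\bigl\{\log X_t(\theta)+Y_t^2/X_t(\theta)\bigr\}.
\]
We write $\tth_I$ for a maximizer over $\Theta$ and $L_I(\theta,\theta')=L_I(\theta)-L_I(\theta')$. Throughout, $\theta_0=(\omega_0,\alpha_0,\beta_0)^\top$ is a fixed interior point of $\Theta$ with $\alpha_0+\beta_0<1$, and
\[
X_t=X_t(\theta_0),\qquad \xi_t=Y_t^2/X_t,\qquad L_I^*=L_I(\tth_I,\theta_0).
\]
In the time-homogeneous model $Y_t=\sqrt{X_t}\,\eps_t$, we have $\xi_t=\eps_t^2$.

Next, we specify the innovations. Fix $0<v_0<2$, $0<\varkappa<1/2$, and $c_0>(1-2\varkappa)^{-1/2}$. Let $\cQ^*$ consist of all laws $Q$ of a variable $\xi\ge0$ with
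\begin{equation}\label{class}
\E_Q\,\xi=1,\qquad \operatorname{Var}_Q\xi\ge v_0,\qquad \E_Q\,e^{\varkappa\xi}\le c_0.
\end{equation}
The last condition is that of CHS, and the second one identifies the parameter. The set $\cQ^*$ is weakly compact, and the law $\chi_1^2$ satisfies both inequalities strictly.

For a nonempty weakly closed $\cQ\subset\cQ^*$, let $\cP(\cQ)$ be the set of laws of $(Y_t)$ under which the conditional law of every $\xi_t$ given $\cF_{t-1}=\sigma(Y_1,\ldots,Y_{t-1})$ lies in $\cQ$. The main cases are $\cQ=\cQ^*$ and $\cQ=\{Q\}$; the latter gives i.i.d.\ squared innovations. In all our examples, the signs of the returns are independent and symmetric.

We assume that $Q(\beta_0+\alpha_0\xi>1)>0$ for some $Q\in\cQ$, which holds for any unbounded law. The convex function
\[
\phi(s)=\max_{Q\in\cQ}\E_Q(\beta_0+\alpha_0\xi)^s
\]
then satisfies $\phi(0)=1$, $\phi(1)<1$, and $\phi(\infty)=\infty$. Hence $\phi(\nu)=1$ for a unique $\nu>1$, and $\phi<1$ on $(0,\nu)$. In the i.i.d.\ case, $\nu$ is the tail index of the stationary variance (Kesten, 1973; Mikosch and St\u{a}ric\u{a}, 2000). Finally, let
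\[
p=\max_{Q\in\cQ}Q\{0\}<1,\qquad d=\log(1/p),\qquad b=\log(1/\beta_0).
\]
By compactness, the maxima are attained and $\sup_{Q\in\cQ}Q[0,\delta]\to p$ as $\delta\to0$. The constant (\ref{Gamma}) satisfies $\Gamma^2=4\nu(2d+\nu b)$.

\begin{theorem}\label{Ttail}
If $p>0$, then
\[
\lim_{\zz\to\infty}\ \zz^{-1/2}\log\ \sup_{\P\in\cP(\cQ)}\ \sup_I\ \P(L_I^*>\zz)=-\Gamma.
\]
\end{theorem}

The least favorable event has two stages. The variance first climbs to about $e^h$, which has probability about $e^{-\nu h}$. Then $j$ zero returns follow, with probability $e^{-dj}$. During these dates, $\log X_t$ falls by at most $b$ per step, so a constant-variance model gains about $jh/2-bj^2/4$ in log-likelihood. Maximizing this gain subject to $\nu h+dj=x$ gives $(x/\Gamma)^2$. The main work is to show that no other event, competing parameter, or interval gives more.

Since $\cQ^*$ contains laws with an atom at zero, Theorem~\ref{Ttail} applies to it. Integrating and inverting the tail gives the following consequences.

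\begin{corollary}\label{Cmom}
For every $r>0$, the moment $\E|L_I^*|^r$ is bounded by a constant $\mathfrak R_r$, uniformly in $I$ and $\P\in\cP(\cQ^*)$. If $p>0$, the smallest $\zz$ for which $\{\theta:L_I(\tth_I,\theta)\le\zz\}$ covers $\theta_0$ with probability at least $1-\delta$, for all $I$ and $\P\in\cP(\cQ)$, is asymptotic to $\Gamma^{-2}\log^2(1/\delta)$ as $\delta\to0$.
\end{corollary}

The polynomial risk bound (2.6) of CHS therefore remains valid in this model. The next result gives the exact scope of their exponential bound (2.5).

\begin{theorem}\label{Tiff}
Let $\cQ=\{Q\}$ and $\P\in\cP(\cQ)$. There are $C,\lambda>0$ such that $\P(L_I^*>\zz)\le Ce^{-\lambda\zz}$ for all $I$ and $\zz>0$ if and only if $\E_Q\,\xi^{-s}<\infty$ for some $s>0$.
\end{theorem}

\begin{remark}\label{Rerg}
CHS also assume that $\operatorname{Var}\sum_{t\in I}f(X_t(\theta))=O(|I|)$ for smooth $f$. Without a growth restriction on $f$, this forces $X_t(\theta)$ to be bounded, which excludes Gaussian GARCH as well as our examples. We therefore read it as a condition on bounded $f$ with bounded derivative. It then holds for all i.i.d.\ laws in $\cQ^*$. Indeed, replacing the innovations up to time $t$ by independent copies changes $X_{t+l}$ by $O\{(\alpha_0+\beta_0)^l\}$ in $L_1$. By (\ref{filter}), the change in $X_{t+l}(\theta)$ is also geometrically small, uniformly in $\theta$. The covariances of $f(X_t(\theta))$ are thus summable.
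\end{remark}

\begin{remark}
The value of $\Gamma$ uses the fact that $\Theta$ contains constant-variance models, but the order $\sqrt{\zz}$ does not. Take $\theta=(\omega_0,\alpha_0,\beta)^\top$ with any $0<\beta<\beta_0$, and let $h=j\log(1/\beta)$ in the event described above. After $i\le j$ zeros, $X_t/X_t(\theta)\ge c(\beta_0/\beta)^i$. For large $j$, this gives a gain of at least $cj^2$ with probability at least $e^{-Cj}$. Shrinking $\Theta$ to a neighborhood of $\theta_0$ thus does not restore the exponential bound.
\end{remark}

\section{Critical values of the adaptive procedure}\label{Scv}

\subsection{Search for the interval of homogeneity}

Let us recall the CHS procedure at the date $n$, writing $I(m)=[n-m+1,n]$. Fix $a>1$ and an integer $m_0\ge\max\{2,1/(a-1)\}$. Put $m_k=\lfloor m_0a^k\rfloor$ and $I_k=I(m_k)$ for $k\le K$, where $n=m_K$. A point $\tau$ splits $I_k$ into $J=[n-m_k+1,\tau]$ and $J^c=[\tau+1,n]$. Homogeneity of $I_k$ is tested by
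\[
T_k=\max_{\tau\in\cT(I_k)}\bigl\{L_J(\tth_J)+L_{J^c}(\tth_{J^c})-L_{I_k}(\tth_{I_k})\bigr\}.
\]
We allow any sets with $n-m_{k-1}+1\in\cT(I_k)\subset[n-m_{k-1},n-1]$, which includes the default of CHS.

Given critical values $\zz_1,\ldots,\zz_K$, let $\widehat k$ be the largest $k\in\{0,\ldots,K\}$ such that $T_l\le\zz_l$ for $1\le l\le k$. The estimate after $k$ steps is $\hth_{I_k}=\tth_{I_{\min(k,\widehat k)}}$. For fixed $r,\rho>0$, the critical values have to satisfy
\begin{equation}\label{prop}
\E\bigl|L_{I_k}(\tth_{I_k},\hth_{I_k})\bigr|^r\le\rho\,\mathfrak R_r\,k/K,
\qquad k=1,\ldots,K,\quad \P\in\cP(\cQ).
\end{equation}
This is condition (3.4) of CHS, often called the propagation condition.

\subsection{Size of the critical values}

We now let $K\to\infty$ and put
\[
\zz_n^*=\Bigl(\frac{r\log n}{\Gamma}\Bigr)^2.
\]

\begin{theorem}\label{Tcv}
Let $p>0$.

(i) Suppose that (\ref{prop}) holds. If $k=k(n)$ satisfies $(2d+\nu b)\,m_{k-1}/(r\log n)\to w\in(0,2)$, then $\liminf\zz_k/\zz_n^*\ge w(2-w)$. Consequently,
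\[
\liminf_{K\to\infty}\ \max_{k\le K}\ \zz_k/\zz_n^*\ \ge\ \frac{4a}{(1+a)^2}.
\]

(ii) If $\nu>2\max(r,1)$ and $\eta>0$, then $\zz_1=\dots=\zz_K=(1+\eta)\zz_n^*$ satisfy (\ref{prop}) for all large $K$.
\end{theorem}

For the default $a=1.25$, the factor in (i) equals $80/81$, and it tends to one as $a\to1$. The values in Theorem 3.1 of CHS are $O(\log n)$. For large $K$, they therefore violate (\ref{prop}) even for one fixed i.i.d.\ law with an atom at zero. The violation is caused by intervals of length of order $\log n$.

\section{Price of adaptation}\label{Sprice}

Theorem~\ref{Tcv} concerns one procedure. We now ask whether a different test, or a different construction altogether, could reduce the price. For $m\le n$, write
\[
\Lambda_m(\theta)=L_{I(m)}(\tth_{I(m)},\theta)\ge0
\]
for the loss of $\theta$ relative to the estimate that uses exactly the last $m$ observations. This is the loss in the oracle result of CHS. An estimate $\hth_n$ is now any measurable $\Theta$-valued function of $Y_1,\ldots,Y_n$.

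\subsection{The exact oracle bound}

In this subsection, $\cQ=\cQ^*$, and $\nu$, $\Gamma$, and $\zz_n^*$ refer to this class. We keep only a weak form of the last inequality in (\ref{prop}):
\begin{equation}\label{weak}
\sup_n\ \sup_{\P\in\cP(\cQ^*)}\E\,\Lambda_n(\hth_n)^r<\infty.
\end{equation}

Let $\cA_n(m)$ be the set of laws with the following two properties. For some $\theta\in\Theta$, the conditional law of $Y_t$ is $N(0,X_t(\theta))$ at all $t\in I(m)$. The earlier observations satisfy $\E Y_t^2\le e^n$ and are otherwise arbitrary. The modeling bias on $I(m)$ is thus zero, and the innovations there are Gaussian.

For the upper bound, we intersect confidence sets, following Lepski (1990) and Goldenshluger and Nemirovski (1997). Given $\zz>0$, put $\cE_m=\{\theta\in\Theta:\Lambda_m(\theta)\le\zz\}$. Let $\widehat m$ be the largest $m\le n$ for which $\cE_1\cap\dots\cap\cE_m$ is nonempty. Let $\hth_n^{\,\zz}$ be a measurable maximizer of $L_{I(\widehat m)}$ over $\cE_1\cap\dots\cap\cE_{\widehat m}$.

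\begin{theorem}\label{Tprice}
Let $r>0$ and $0<\eta<1$.

(i) There are $m=m(n)$ of order $\log n$ and $\P_n\in\cA_n(m)$ such that every sequence of estimates satisfying (\ref{weak}) obeys
\[
\P_n\bigl\{\Lambda_m(\hth_n)\ge(1-\eta)\zz_n^*\bigr\}\to1.
\]

(ii) If $\nu>2\max(r,1)$, then $\hth_n^{\,\zz}$ with $\zz=(1+\eta)\zz_n^*$ satisfies (\ref{weak}), with risk at most $\mathfrak R_r+o(1)$, and
\[
\max_{m\le n}\ \sup_{\P\in\cA_n(m)}\P\bigl\{\Lambda_m(\hth_n^{\,\zz})>(1+\eta)\zz_n^*\bigr\}\to0.
\]
\end{theorem}

Under $\P_n$, a burst of volatility ends abruptly and is followed by $m$ independent $N(0,\omega_0)$ returns. A homogeneous process with small innovations produces such data too often for an estimate satisfying (\ref{weak}) to react. The proof shows that the fitted variance $X_n(\hth_n)$ is then still too large by a power of $n$.

Condition (\ref{weak}) is imposed at the single point $\theta_0$, so (i) applies even to estimates that use $\theta_0$. The threshold in (ii) depends on $\theta_0$ through $\Gamma$, as the critical values of CHS also depend on the null parameter.

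\subsection{Known distribution of the innovations}

The homogeneous process used for Theorem~\ref{Tprice}(i) has dependent innovations, whereas Section 4 of CHS assumes i.i.d.\ ones. The order $\log^2n$ requires neither dependence, nor an atom, nor ignorance of the innovation law. For $q,y\in(0,1)$, consider the unit-variance normal mixture
\begin{equation}\label{mix}
\sum_{i\ge0}(1-q)q^i\,N\Bigl(0,\ \frac{1-qy}{1-q}\,y^i\Bigr).
\end{equation}
For small $q$, the law of its square belongs to $\cQ^*$ for every $y$.

\begin{theorem}\label{Tiid}
For every $r>0$ and every sufficiently small $q>0$, there are $c>0$ and $m=m(n)$ of order $\log n$ with the following property. Let $\eps_t$ be i.i.d.\ with the law (\ref{mix}) for $y=e^{-m}$. Suppose that $\E\Lambda_n(\hth_n)^r$ is bounded in $n$ when $Y_t=\sqrt{X_t}\,\eps_t$. Then there is a process $Y_t=\sigma_t\eps_t$ with predictable $\sigma_t$ such that $\sigma_t^2=X_t(\theta)$ on $I(m)$ for some $\theta\in\Theta$ and, for all large $n$,
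\[
\P\bigl\{\Lambda_m(\hth_n)\ge c\log^2n\bigr\}\ge1/2.
\]
\end{theorem}

The process consists of three GARCH regimes: the original one, a short explosive one, and a calm one. The innovation law changes with $n$, but it stays within the fixed bounds (\ref{class}).

\section{Conclusion}

For the GARCH(1,1) quasi-likelihood under the moment bounds (\ref{class}), the price of pointwise adaptation is asymptotically at least $(r\log n/\Gamma)^2$. It equals this value when $\nu>2\max(r,1)$. The cause is the memory of the recursion, which keeps the variance high through a run of small returns. A logarithmic price requires further assumptions, and Theorem~\ref{Tiff} identifies the one that restores the exponential bound for i.i.d.\ innovations.

These statements are asymptotic, and they do not call into question the empirical findings of CHS for daily indices. For illustration, take $(\alpha_0,\beta_0)=(0.2,0.7)$ and innovations that vanish with probability $11/23$ and are normal otherwise. Then $\nu=2$ and $\Gamma^2\approx17.5$, so $e^{-\Gamma\sqrt{\zz}}$ exceeds $e^{-\zz}$ only beyond $\zz\approx17.5$. The effect thus concerns long series with many zero or nearly zero returns.

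\appendix
\section{Proofs}

The positive constants $c,C$ may change from line to line. They do not depend on $I$, $n$, $\zz$, $M$, or the law $\P$ in the class considered. Put
\[
u_t(\theta)=X_t/X_t(\theta),\qquad \ell(u,\xi)=\log u-(u-1)\xi,\qquad \psi(u)=\min\{1,(u-1)^2\},
\]
so that $2L_I(\theta,\theta_0)=\sum_{t\in I}\ell(u_t(\theta),\xi_t)$. By (\ref{class}), uniformly in $Q\in\cQ^*$,
\begin{equation}\label{mgf}
Q(\xi\ge1/2)\ge c,\qquad \log\E_Q\,e^{y(\xi-1)}\le Cy^2\quad\text{for }|y|\le\varkappa/2.
\end{equation}

\begin{lemma}\label{Lstep}
There is $c_1>0$ such that
\[
\E_Q\exp\bigl[\lambda\{\ell(u,\xi)+\psi(u)/28\}\bigr]\le1
\]
for all $Q\in\cQ^*$, $u>0$, and $0<\lambda\le c_1/\max(1,\log u)$. If $\E_Q\,\xi^{-s}<\infty$ for some $s>0$, the inequality holds for one $\lambda=\lambda(Q)>0$ and all $u>0$.
\end{lemma}

\begin{proof}
For $u\le7$, we have $u-1-\log u\ge(u-1)^2/14$, and hence
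\begin{equation}\label{quad}
\ell(u,\xi)\le-(u-1)(\xi-1)-(u-1)^2/14.
\end{equation}
The claim follows from (\ref{mgf}) if $c_1$ is small.

By (\ref{mgf}) and monotonicity, there is $y_0>0$ with $\log\E_Qe^{-y\xi}\le-\min(y,y_0)/2$ for all $y\ge0$. For $u>7$ and $c_1\le y_0/4$, this gives
\[
\log\E_Q\,e^{\lambda\ell(u,\xi)}\le\lambda\log u-\min\{\lambda(u-1),y_0\}/2\le-\lambda.
\]

For the last assertion, fix a small $\lambda\le\min(c_1,s/2)$. Only $u>e^{c_1/\lambda}$ remains to be treated. Since $e^{-y}\le Cy^{-s}$,
\[
\E_Q\,e^{\lambda\ell(u,\xi)}\le Cu^\lambda\{\lambda(u-1)\}^{-s}\le C\lambda^{-s}e^{-sc_1/(2\lambda)},
\]
which is below $1/e$ if $\lambda$ is small enough.
\end{proof}

Fix $\beta_1\in(\overline\beta,1)$ and define the predictable envelope $W_t=1+\sum_{i\ge0}\beta_1^iY_{t-1-i}^2$. Then $\uo\le X_t(\theta)\le CW_t$ on $\Theta$. Let $G(I,M)$ be the event that $W_t\le e^M$ for all $t\in I$. Under $\P\in\cP(\cQ^*)$, the mean $\E Y_t^2=\E X_t$ is bounded, so
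\begin{equation}\label{env}
\P\{G(I,M)^c\}\le C|I|e^{-M}.
\end{equation}
Whenever we apply a martingale inequality on $G(I,M)$, the $t$th increment is first multiplied by the predictable indicator of $\{W_t\le e^M\}$. The next lemma is deterministic.

\begin{lemma}\label{Lnet}
Let $M,m\ge1$.

(i) If $W_t\le e^M$, then $\|\nabla^kX_t(\theta)\|\le CM^kX_t(\theta)$ for $k=1,2$ and all $\theta$ in a fixed ball around $\theta_0$.

(ii) There is a nonrandom set $\cN\subset\Theta$ of at most $(CmM^2)^3$ points with the following property. For each $\theta\in\Theta$, some $\theta'\in\cN$ satisfies $\|\theta-\theta'\|\le1/m$ and $L_I(\theta)\le L_I(\theta')+1$ on $G(I,M)$, for every $I$ with $|I|\le m$.
\end{lemma}

\begin{proof}
Let $W_t\le e^M$. Splitting the sum at $i=C_1M$ with a large constant $C_1$ yields
\[
\alpha\sum_ii^k\beta^iY_{t-1-i}^2\le(C_1M)^kX_t(\theta)+\overline\alpha\,e^M\max_{i>C_1M}i^k(\overline\beta/\beta_1)^i\le CM^kX_t(\theta).
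\]
This proves (i), because $\alpha$ and $\beta$ are bounded away from zero near $\theta_0$. It also shows that $\alpha\,\partial_\alpha\log X_t(\theta)$ and $\beta\,\partial_\beta\log X_t(\theta)$ are at most $CM$ on $\Theta$. In addition, $\partial_\omega\log X_t(\theta)\le C$ and $\|\nabla\log X_t(\theta)\|\le Ce^M$.

Thus $\log X_t(\theta)$ is $CM$-Lipschitz in the coordinates $\omega$, $\log(\alpha+e^{-M})$, and $\log(\beta+e^{-M})$, whose ranges have length at most $CM$. Take a grid of mesh at most $c/(mM)$ in these coordinates, including the upper endpoints, and obtain $\theta'$ by rounding upwards. As $X_t(\theta)$ is nondecreasing in each coordinate, $X_t(\theta)\le X_t(\theta')\le e^{1/m}X_t(\theta)$. This proves (ii).
\end{proof}

On $G(I,M)$, we have $\log u_t(\theta)\le M+C$. Lemma~\ref{Lstep} with $\lambda=c/M$ therefore gives an exponential supermartingale for each $\theta\in\cN$. Let $|I|\le m$ and $x>0$. Outside an event of probability at most $Cme^{-M}+(CmM^2)^3e^{-x}$, the event $G(I,M)$ holds and
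\begin{equation}\label{basic}
2L_I(\theta,\theta_0)+\frac1{28}\sum_{t\in I}\psi(u_t(\theta))\le CMx,\qquad\theta\in\cN.
\end{equation}
For an i.i.d.\ law with a finite negative moment, $CMx$ can be replaced by $Cx$.

\begin{lemma}[long intervals]\label{Llong}
Let $\P\in\cP(\cQ^*)$, $m=|I|$, and $M=\log^3m$. With probability at least $1-Ce^{-M/2}$, the event $G(I,M)$ holds and
\begin{equation}\label{loc}
L_I(\theta,\theta_0)\le CM^2-cm\|\theta-\theta_0\|^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
Moreover, $\P(L_I^*>\zz)\le Ce^{-c\zz}+Ce^{-M/2}$ for all $\zz>0$.
\end{lemma}

\begin{proof}
We may assume that $m$ is large, and we discard events of probability $O(e^{-M/2})$, including $G(I,M)^c$.

\emph{Step 1: identification.} Since $\E(X_{t+1}|\cF_{t-1})=\omega_0+(\alpha_0+\beta_0)X_t$, there are $B$ and $\varrho<1$ such that this expectation is at most $\varrho X_t$ when $X_t>B$. It is always at most $2X_t$. If $N$ counts the dates $t\in I$ with $X_t\le B$, successive conditioning and $X_t\ge\omega_0$ give $\E(\varrho/2)^N\le C\varrho^m$. Hence $N\ge cm$ except with probability $Ce^{-cm}$.

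Put $Z_t=(1,Y_t^2,X_t)^\top$ and $\zeta_t=Z_t/X_{t+1}$. The vector $\zeta_t$ is bounded because $X_{t+1}=\theta_0^\top Z_t$. For a unit vector $w$, on the event $\{X_t\le B\}$,
\begin{align*}
\E\{(w^\top Z_{t+1})^2|\cF_{t-1}\}&\ge\{w_1+(w_2+w_3)\E(X_{t+1}|\cF_{t-1})\}^2\\
&\qquad+v_0\alpha_0^2\omega_0^2(w_2+w_3)^2+v_0\omega_0^2w_2^2\ \ge\ c.
\end{align*}
On this event, $\E(X_{t+2}^4|\cF_{t-1})\le C$. Since $(w^\top Z_{t+1})^2\le C|w^\top\zeta_{t+1}|X_{t+2}^2$, the Cauchy--Schwarz inequality gives $\E\{(w^\top\zeta_{t+1})^2|\cF_{t-1}\}\ge c$ there.

Apply Azuma's inequality to the entries of $\zeta_{t+1}\zeta_{t+1}^\top-\E(\zeta_{t+1}\zeta_{t+1}^\top|\cF_{t-1})$, separately for even and odd $t$. Except with probability $Ce^{-cm}$, the sum of $\zeta_t\zeta_t^\top$ over the dates with $t,t+1\in I$ then has smallest eigenvalue at least $cm$.

The recursion (\ref{filter}) implies
\[
(\theta-\theta_0)^\top Z_t=X_{t+1}(\theta)-X_{t+1}-\beta\{X_t(\theta)-X_t\}.
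\]
Divide by $X_{t+1}\ge\beta_0X_t$. As $\zeta_t$ is bounded and $\min\{1,(1/u-1)^2\}\le4\psi(u)$, we get $\{(\theta-\theta_0)^\top\zeta_t\}^2\le C\psi(u_t(\theta))+C\psi(u_{t+1}(\theta))$. Therefore
\begin{equation}\label{ident}
\sum_{t\in I}\psi(u_t(\theta))\ge cm\|\theta-\theta_0\|^2,\qquad\theta\in\Theta.
\end{equation}
Together with (\ref{basic}) for $x=M$ and Lemma~\ref{Lnet}(ii), this proves (\ref{loc}).

\emph{Step 2: local expansion.} We have $L_I^*\le1+\max_{\theta\in\cN}L_I(\theta,\theta_0)$. By (\ref{loc}), only points with $\|\theta-\theta_0\|\le CM/\sqrt m$ can give a positive value. For these points, Lemma~\ref{Lnet}(i) yields $u_t(\theta)\le2$ and
\[
u_t(\theta)-1=-(\theta-\theta_0)^\top D_t+R_t(\theta),\qquad D_t=\nabla X_t(\theta_0)/X_t,
\]
where $\|D_t\|\le CM$, $|R_t(\theta)|\le CM^4/m$, and both are predictable. By (\ref{mgf}) with $y=-MR_t(\theta)$, the bound $-\sum_{t\in I}R_t(\theta)(\xi_t-1)\le1$ fails with probability at most $Ce^{-M}$. We may thus assume it for all these points of $\cN$. With $S=\sum_{t\in I}D_t(\xi_t-1)$, inequalities (\ref{quad}) and (\ref{ident}) give
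\begin{equation}\label{score}
2L_I(\theta,\theta_0)\le1+\|\theta-\theta_0\|\,\|S\|-cm\|\theta-\theta_0\|^2\le1+C\|S\|^2/m.
\end{equation}

\emph{Step 3: the score.} Differentiating (\ref{filter}) gives $D_{t+1}=\zeta_t+\beta_0(X_t/X_{t+1})D_t$, where $\beta_0X_t/X_{t+1}\le\beta_0/(\beta_0+\alpha_0\xi_t)$. By (\ref{mgf}), there is $\varrho_1<1$ such that
\[
\E(\|D_{t+1}\|^2|\cF_{t-1})\le\varrho_1\|D_t\|^2+C.
\]
The differences $\|D_{t+1}\|^2-\E(\|D_{t+1}\|^2|\cF_{t-1})$ are bounded by $CM^2$. By Azuma's inequality, their sum over $I$ is at most $m$ except with probability $\exp(-cm/M^4)$. Summing the last display then shows that $\sum_{t\in I}\|D_t\|^2\le Cm$.

For each coordinate $S_i$ and $|y|\le c/M$, (\ref{mgf}) shows that $\exp(yS_i-Cy^2\sum_{t\in I}\|D_t\|^2)$, restricted to $G(I,M)$, has mean at most one. Take $y=\pm c\sqrt{x/m}$. On the retained events, $\|S\|^2>mx$ has probability at most $6e^{-cx}$ for $x\le m/M^2$. By (\ref{score}), this proves the tail bound for $\zz\le CM^2$. Larger $\zz$ are covered by (\ref{loc}).
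\end{proof}

The next lemma provides the constant $\Gamma$. We set $L_\emptyset^*=0$.

\begin{lemma}[short intervals]\label{Lshort}
Let $p>0$ and $0<\Gamma'<\Gamma$. For all large $\zz$, all $\P\in\cP(\cQ)$, all $I$ with $|I|\le\exp(2\zz^{1/5})$, and all splits of $I$ into intervals $J$ and $J^c$, one of which may be empty,
\[
\P(L_J^*+L_{J^c}^*>\zz)\le e^{-\Gamma'\sqrt{\zz}}.
\]
\end{lemma}

\begin{proof}
Choose $1<s<\nu$, $0<d'<d$, and $0<b'<b$ such that $\Gamma_1=2\sqrt{s(2d'+sb')}>\Gamma'$. Then choose $\Gamma''\in(\Gamma',\Gamma_1)$ and $\eta,\delta>0$ with
\[
\eta+2(\Gamma''/\Gamma_1)^2<2,\qquad\sup_{Q\in\cQ}Q[0,\delta]\le e^{-d'},\qquad\beta_0+\alpha_0\delta<e^{-b'}.
\]
Put $m=\exp(2\zz^{1/5})$, $M=2\Gamma\sqrt{\zz}$, and $U=\exp(\zz^{1/4})$.

The net of Lemma~\ref{Lnet} has $e^{o(\sqrt{\zz})}$ points. Fix two of them, and let $u_t$ equal $u_t(\theta)$ for the first point on $J$ and for the second on $J^c$. In view of (\ref{env}), it suffices to prove
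\begin{equation}\label{goal}
\P\Bigl\{G(I,M),\ \sum_{t\in I}\ell(u_t,\xi_t)>2\zz-4\Bigr\}\le e^{-(\Gamma''-o(1))\sqrt{\zz}}.
\end{equation}
We only use that $u_t$ is predictable and $u_t\le X_t/\uo$.

Call a date \emph{exposed} if $u_t>U$, and \emph{quiet} if $\xi_t\le\delta$. By Lemma~\ref{Lstep} with $\lambda=c_1\zz^{-1/4}$, the dates that are not exposed contribute at most $\eta\zz$ to the sum, except with probability $\exp(-c_1\eta\zz^{3/4})$. If some exposed date is not quiet, then on $G(I,M)$ the exposed dates contribute at most $m(M+C)-(U-1)\delta<0$. It remains to treat the case in which all exposed dates $t_1<\dots<t_N$ are quiet.

Let $N_t$ be the number of exposed dates in $I$ before $t$, and let $A_t$ be the event that all of them are quiet. Define the $\cF_{t-1}$-measurable variable
\[
V_t=(X_t^s+m)\,e^{(d'+sb')N_t}\,\boldsymbol1(A_t).
\]
Minkowski's inequality and $\phi(s)<1$ give $\sup_t\E X_t^s\le C$ and
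\[
\E(X_{t+1}^s|\cF_{t-1})\le\{\omega_0+\phi(s)^{1/s}X_t\}^s\le X_t^s+C.
\]
Thus $\E(V_{t+1}|\cF_{t-1})\le(1+C/m)V_t$ if $t$ is not exposed. If $t$ is exposed and quiet, then $X_t\ge\uo U$ and $m=o(U)$ imply $X_{t+1}^s+m\le e^{-sb'}X_t^s$ for large $\zz$. A date is quiet with conditional probability at most $e^{-d'}$. Hence $\E(V_{t+1}|\cF_{t-1})\le V_t$ at exposed dates.

Since $\{t_i=t\}\in\cF_{t-1}$ and $|I|\le m$, optional stopping gives $\E\{V_{t_i}\boldsymbol1(N\ge i)\}\le Cm$. Given the past before $t_i$, the dates $t_i,\ldots,t_j$ exist and are quiet with probability at most $e^{-d'(j-i+1)}$. Therefore, for $i\le j$,
\[
\E\bigl\{X_{t_i}^s\,\boldsymbol1(N\ge j,\ t_1,\ldots,t_j\text{ are quiet})\bigr\}\le Cm\,e^{-d'j-sb'(i-1)}.
\]

Put $x=\Gamma''\sqrt{\zz}$ and apply Markov's inequality for all pairs $i\le j\le m$. Outside an event of probability $Cm^3e^{-x}$, if all exposed dates are quiet, the pairs with $j=N$ give
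\[
s\log X_{t_i}\le x-d'N-sb'(i-1),\qquad i=1,\ldots,N.
\]
At exposed dates, $\ell(u_t,\xi_t)\le\log(X_t/\uo)$. Their total contribution is thus at most
\[
\frac{N(x+C)}{s}-\Bigl(\frac{d'}s+\frac{b'}2\Bigr)N^2\le\frac{(x+C)^2}{2s(2d'+sb')}=\frac{2(x+C)^2}{\Gamma_1^2}.
\]
Adding $\eta\zz$ gives less than $2\zz-4$ for large $\zz$. This proves (\ref{goal}).
\end{proof}

The lower bounds use the classical exponential tilting of a random walk. Let $Q_0,Q_1\in\cQ$ satisfy $Q_0\{0\}=p$ and $\E_{Q_1}(\beta_0+\alpha_0\xi)^\nu=1$.

\begin{lemma}\label{Lclimb}
There are integers $l(h)=O(h)$ such that, for i.i.d.\ $\xi_i$ with law $Q_1$, the event $\prod_{i\le l(h)}(\beta_0+\alpha_0\xi_i)\ge e^h$ has probability at least $e^{-\nu h-o(h)}$ as $h\to\infty$.
\end{lemma}

\begin{proof}
Tilt $Q_1$ by the density $(\beta_0+\alpha_0\xi)^\nu$. Under the tilted law, the mean $\gamma$ of $\log(\beta_0+\alpha_0\xi)$ is the derivative at $\nu$ of $s\mapsto\E_{Q_1}(\beta_0+\alpha_0\xi)^s$. It is positive by convexity. Take $l(h)=\lceil h/\gamma+h^{2/3}\rceil$. By Chebyshev's inequality, the logarithm of the product lies in $[h,h+2\gamma h^{2/3}]$ with tilted probability tending to one. Undoing the tilt proves the claim.
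\end{proof}

We call this event a \emph{climb to level $h$}. If it occupies the $l(h)$ dates just before $t_0$, then, whatever the later observations,
\begin{equation}\label{decay}
X_{t_0+i}\ge\omega_0e^{h-bi},\qquad i\ge0.
\end{equation}
Let $\theta_1=(\omega_0,0,0)^\top$, so that $X_t(\theta_1)=\omega_0$. For $h=(x-dj)/\nu$, we shall use the identity
\begin{equation}\label{gain}
\frac{jh}2-\frac{bj^2}4=w(2-w)\,\frac{x^2}{\Gamma^2},\qquad w=\frac{(2d+\nu b)j}{x}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Ttail}]
For $|I|\le\exp(2\zz^{1/5})$, the upper bound is Lemma~\ref{Lshort}. For longer intervals, it follows from Lemma~\ref{Llong}, because then $M\ge\zz^{3/5}$.

For the lower bound, let $\eta>0$, $x=(1+\eta)\Gamma\sqrt{\zz}$, $j=\lfloor x/(2d+\nu b)\rfloor$, and $h=(x-dj)/\nu$. Use the law $Q_1$ for the first $l(h)$ dates and $Q_0$ afterwards. A climb to level $h$ followed by $j$ zeros has probability at least $e^{-x-o(x)}$. On the interval $I$ of these zeros, (\ref{decay}) and (\ref{gain}) give
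\[
L_I^*\ge L_I(\theta_1,\theta_0)\ge\frac12\sum_{i=0}^{j-1}(h-bi)\ge(1-o(1))\frac{x^2}{\Gamma^2}>\zz.
\]
It remains to let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tiff}]
Suppose that a negative moment is finite, and let $m=|I|$ and $\zz$ be large. Use (\ref{basic}) with right-hand side $Cx$, $M=\zz$, and $x=c\zz$. It gives $\P(L_I^*>\zz)\le Cme^{-\zz}+(Cm\zz^2)^3e^{-c\zz}$. This is exponentially small if $\log m\le\eta\zz$ with a small constant $\eta$. For $\log m>\eta\zz$, apply Lemma~\ref{Llong}.

Conversely, suppose that all negative moments are infinite, and fix $j\ge1$. There are arbitrarily large $h$ with $Q[0,e^{-h}]\ge e^{-h/j}$, since otherwise $\E_Q\,\xi^{-1/(2j)}$ would be finite. For such $h$, consider a climb to level $h$ followed by an interval $I$ of $j$ dates with $\xi_t\le e^{-h}$. This event has probability at least $e^{-(\nu+1)h-o(h)}$.

For $0<y<1$, the parameter $\theta^{(y)}=(\omega_0,y\alpha_0,\beta_0)^\top$ satisfies
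\begin{equation}\label{scaled}
X_t(\theta^{(y)})=yX_t+(1-y)\,\omega_0/(1-\beta_0).
\end{equation}
Take $y=e^{-h}$. By (\ref{decay}), $c_je^h\le u_t(\theta^{(y)})\le e^h$ on $I$, with $c_j>0$ independent of $h$. Hence $L_I^*\ge j(h+\log c_j-1)/2$. An exponential bound would thus force $\lambda\le2(\nu+1)/j$ for every $j$, which is impossible.
\end{proof}

The remaining proofs share the following facts.

\begin{lemma}\label{Lrisk}
The following statements hold uniformly in $\P\in\cP(\cQ)$.

(i) Let $M=\log^3n$. There is an event $B_n\in\cF_n$ with $\P(B_n)\le Ce^{-M/2}$ outside which $G(I(n),M)$ holds and $\Lambda_n(\theta)\ge cn\|\theta-\theta_0\|^2-CM^2$ for all $\theta\in\Theta$. For fixed $\delta\in(0,1)$ and large $n$, outside $B_n$,
\begin{equation}\label{stuck}
\Lambda_n(\theta)\le n^{1-\delta}\quad\Longrightarrow\quad X_t(\theta)\ge X_t/2\ \text{ for all }t\le n.
\end{equation}

(ii) If $p>0$ and $\zz$ is of order $\log^2n$, then $\P(\max_{m\le n}L_{I(m)}^*>\zz)\le e^{-(\Gamma-o(1))\sqrt{\zz}}$.

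(iii) If $\nu>2\max(r,1)$ and $\P(A)\le n^{-r-\delta}$ with $\delta>0$, then
\[
\E\Bigl\{\max_{m\le n}\sup_{\theta\in\Theta}\Lambda_m(\theta)^r\,\boldsymbol1(A)\Bigr\}\le Cn^{-\delta/2}.
\]
\end{lemma}

\begin{proof}
(i) Apply (\ref{loc}) and $\Lambda_n(\theta)\ge-L_{I(n)}(\theta,\theta_0)$. The premise of (\ref{stuck}) then gives $\|\theta-\theta_0\|\le Cn^{-\delta/2}$, and Lemma~\ref{Lnet}(i) gives its conclusion.

(ii) At most $\exp(2\zz^{1/5})$ of the intervals fall under Lemma~\ref{Lshort}. By Lemma~\ref{Llong}, the others contribute at most $Cn\exp(-\zz^{3/5})$, and $n=e^{O(\sqrt{\zz})}$.

(iii) Since $\uo\le X_t(\theta)\le CW_t$, all these losses are at most $C(n+\sum_{t\le n}Y_t^2)$. Let $H_n=\sum_{t\le n}X_t(\xi_t-1)$, so that $\sum_{t\le n}Y_t^2=\sum_{t\le n}X_t+H_n$. Summing (\ref{filter}) gives
\[
(1-\alpha_0-\beta_0)\sum_{t\le n}X_t\le X_1+n\omega_0+\alpha_0H_n.
\]
The losses are thus at most $C(n+|H_n|)$. For $s=2\max(r,1)<\nu$, the moments $\E X_t^s$ are bounded, and Burkholder's inequality gives $\E|H_n|^s\le Cn^{s/2}$. By the Cauchy--Schwarz inequality, the expectation in (iii) is at most $Cn^r\P(A)+Cn^{r/2}\P(A)^{1/2}$.
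\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tcv}]
(i) Let $j=m_{k-1}$, $x=(1-\delta)r\log n$, and $h=(x-dj)/\nu$. Since $w<2$, the level $h$ is positive and of order $\log n$ for small $\delta>0$. Put $t^\circ=n-j$, $j'=\lceil\sqrt{\log n}\,\rceil$, $t_0=t^\circ-j'$, and $M=\log^3n$. Choose $B$ with $Q_0[1/2,B]>0$.

Use the law $Q_1$ before $t_0$ and $Q_0$ from $t_0$ on. Consider a climb to level $h$ just before $t_0$, followed by
\[
\xi_{t^\circ}\in[1/2,B],\qquad \xi_t=0\ \text{ for all other }t\in[t_0,n].
\]
Remove from this event $B_n$ and $\{\max_{t\le n}\xi_t>M\}$, whose probabilities are smaller than any power of $1/n$. The remaining event $A$ has probability at least $n^{-(1-\delta)r-o(1)}$. We work on $A$.

The single nonzero return prevents the fit on $I_k$ from exploiting the final zeros. To see this, write $\tth_{I_k}=\theta=(\omega,\alpha,\beta)^\top$ and $u_t=u_t(\theta)$. As $t^\circ\in I_k$,
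\[
0\le2L_{I_k}(\theta,\theta_0)\le\sum_{t\in I_k}(\log u_t+\xi_t)-u_{t^\circ}/2,
\]
so $u_{t^\circ}\le Cm_kM\le C\log^4n$. If $\beta<\beta_0$, then $X_{t_0}(\theta)\le CX_{t_0}$ by (\ref{filter}), and hence $X_{t^\circ}(\theta)\le C+C\beta^{j'}X_{t_0}$. Also $X_{t^\circ}\ge\beta_0^{j'}X_{t_0}\ge n^c$. Therefore
\[
c\log^{-4}n\le1/u_{t^\circ}\le Cn^{-c}+C(\beta/\beta_0)^{j'}.
\]
It follows that $\log(\beta_0/\beta)\le C(\log\log n)/j'=o(1)$, and this bound is trivial if $\beta\ge\beta_0$.

For $1\le i\le j$, we have $X_{t^\circ+i}\le C+C\beta_0^iX_{t^\circ}$ and $X_{t^\circ+i}(\theta)\ge\max\{\uo,\beta^iX_{t^\circ}(\theta)\}$. Consequently,
\[
u_{t^\circ+i}\le C+C(\beta_0/\beta)^iu_{t^\circ}\le n^{o(1)}.
\]
Take $\tau=t^\circ+1\in\cT(I_k)$. All returns in $J^c$ vanish, so $L_{J^c}(\theta,\theta_0)\le o(\log^2n)$. By (\ref{decay}), uniformly on $A$,
\begin{equation}\label{Tlow}
T_k\ge L_{J^c}(\theta_1,\theta_0)-L_{J^c}(\theta,\theta_0)\ge\frac{jh}2-\frac{bj^2}4-o(\log^2n).
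\end{equation}

Suppose that $\zz_k$ is smaller than the right-hand side of (\ref{Tlow}) for infinitely many $K$. Then $\widehat k\le k-1$ on $A$, and the selected interval contains only zeros. Its likelihood is strictly decreasing in $\omega$, so the first coordinate of $\hth_{I_K}$ is $\uo<\omega_0$. Lemma~\ref{Lrisk}(i) gives $\Lambda_n(\hth_{I_K})\ge cn$ on $A$. The risk is then at least $n^{\delta r-o(1)}$, which contradicts (\ref{prop}).

The first claim now follows from (\ref{gain}) on letting $\delta\to0$. Since $m_k/m_{k-1}\to a$, one can choose $k(n)$ so that all limit points $w$ lie in $[2/(1+a),2a/(1+a)]$. On this interval, $w(2-w)\ge4a/(1+a)^2$. Applying the first claim along subsequences proves the second.

(ii) Let $\zz=(1+\eta)\zz_n^*$, and choose $\delta>0$ with $(1-\delta)(1+\eta)>1$. The statistic for each split is at most $L_J^*+L_{J^c}^*$. There are $e^{o(\sqrt{\zz})}$ pairs $(k,\tau)$ with $m_k\le\exp(2\zz^{1/5})$, and Lemma~\ref{Lshort} applies to each.

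For the other pairs, $|J|\ge m_k-m_{k-1}\ge\exp(\zz^{1/5})$. By Lemma~\ref{Llong}, all these $J$ satisfy $L_J^*\le\delta\zz$, except with probability $Cn^2\exp(-\zz^{3/5}/2)$. Lemma~\ref{Lrisk}(ii) bounds the probability that $L_{J^c}^*>(1-\delta)\zz$ for some $J^c$. Altogether, $\P(\widehat k<K)\le n^{-r-\delta'}$ for some $\delta'>0$ and all large $K$.

The losses in (\ref{prop}) vanish when $\widehat k=K$. By Lemma~\ref{Lrisk}(iii), the risks are $O(n^{-\delta'/2})=o(1/K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tprice}]
(i) Fix a small $\delta>0$. The law $(1-\delta)Q_0+\delta\chi_1^2$ satisfies both inequalities in (\ref{class}) strictly. It has an atom $p'=(1-\delta)p=e^{-d'}$ at zero. Let $\xi'$ follow this law conditioned to be positive, and put
\[
Q^{(y)}=p'\,\mathrm{Law}(y\chi_1^2)+(1-p')\,\mathrm{Law}\{(1-p'y)\xi'\}.
\]
This law has mean one. By dominated convergence, there is $y_1>0$ such that $Q^{(y)}\in\cQ^*$ for $0<y\le y_1$.

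Let $x=(1-\delta)r\log n$, $m=\lfloor x/(2d'+\nu b)\rfloor$, and $h=(x-d'm)/\nu$. Then $h-bm\ge d'm/\nu\ge c\log n$. Define $\P_0\in\cP(\cQ^*)$ by using the law $Q_1$ up to time $n-m$. Afterwards use the conditional law $Q^{(y_t)}$ with $y_t=\min(y_1,\omega_0/X_t)$.

Under $\P_n$, the first $n-m$ observations follow $\P_0$ conditioned on a climb to level $h$ just before $I(m)$. The last $m$ observations are i.i.d.\ $N(0,\omega_0)$, independently of the past. By (\ref{decay}), $y_t=\omega_0/X_t$ on $I(m)$ after such a climb, for large $n$. The conditional law of $Y_t$ under $\P_0$ then dominates the measure $p'N(0,\omega_0)$. Hence, as measures on $\cF_n$,
\begin{equation}\label{dom}
\P_n\le e^{\nu h+d'm+o(h)}\,\P_0=n^{(1-\delta)r+o(1)}\,\P_0.
\end{equation}
In particular, the second moments under $\P_n$ are at most polynomial in $n$. Thus $\P_n\in\cA_n(m)$ for large $n$, with the parameter $\theta_1$.

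By (\ref{weak}) and Markov's inequality, the event $B_n\cup\{\Lambda_n(\hth_n)>n^{1-\delta/2}\}$ has $\P_0$-probability $O(n^{-(1-\delta/2)r})$. By (\ref{dom}), its $\P_n$-probability tends to zero. Outside this event, (\ref{stuck}) and (\ref{decay}) give
\begin{align*}
\Lambda_m(\hth_n)\ge L_{I(m)}(\theta_1,\hth_n)&\ge\frac12\sum_{t\in I(m)}\Bigl(\log\frac{X_t}{2\omega_0}-\frac{Y_t^2}{\omega_0}\Bigr)\\
&\ge\frac{mh}2-\frac{bm^2}4-O_{\P_n}(m)=\frac{x^2}{4\nu(2d'+\nu b)}-O_{\P_n}(\log n).
\end{align*}
For small $\delta$, the leading term exceeds $(1-\eta/2)\zz_n^*$.

(ii) Let $\P\in\cP(\cQ^*)$. By Lemma~\ref{Lrisk}(ii), $\theta_0$ belongs to all the sets $\cE_m$ except with probability $n^{-r-\delta}$, for some $\delta>0$ and large $n$. If it does, then $\widehat m=n$ and $\Lambda_n(\hth_n^{\,\zz})\le L_{I(n)}^*$. Corollary~\ref{Cmom} and Lemma~\ref{Lrisk}(iii) bound the risk by $\mathfrak R_r+o(1)$. For each fixed $n$, the risk is finite by the proof of that lemma, so (\ref{weak}) holds.

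Now let $\P\in\cA_n(m)$ with parameter $\theta$. Since $W_{t+1}\le W_t+Y_t^2$, and $\E(Y_t^2|\cF_{t-1})\le CW_t$ on $I(m)$, we have $\E W_t\le e^{C_1n}$ for $t\le n$ and a constant $C_1$. Apply Lemma~\ref{Lnet}(ii) to intervals of length at most $n$ with $M=(C_1+1)n$. The net has at most $Cn^9$ points. For every $l\le m$ and every net point $\theta'$, the variable $\exp L_{I(l)}(\theta',\theta)$ is a likelihood ratio and has mean one. Therefore
\[
\P\Bigl\{\max_{l\le m}\Lambda_l(\theta)>\zz\Bigr\}\le ne^{-n}+Cn^{10}e^{-\zz}\to0.
\]
Outside this event, $\theta\in\cE_1\cap\dots\cap\cE_m$. Then $\widehat m\ge m$, and hence $\hth_n^{\,\zz}\in\cE_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tiid}]
Let $m=\lfloor\delta\log n\rfloor$ with a small $\delta>0$, and let $y=e^{-m}$. Denote the homogeneous law by $\P_0$. By (\ref{mgf}), there is $\mu>1$ with $\E_Q\log(\beta_0+\alpha_0\mu\xi)\ge b+2$ for all $Q\in\cQ^*$. With $\theta^{(y)}$ from (\ref{scaled}), define $\P_1$ by $Y_t=\sigma_t\eps_t$ and
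\[
\sigma_t^2=\begin{cases}X_t,&t\le n-2m,\\ \mu X_t,&n-2m<t\le n-m,\\ X_t(\theta^{(y)}),&t\in I(m).\end{cases}
\]
By Chebyshev's inequality, the event $A=\{X_{n-m+1}\ge\omega_0e^{(b+1)m}\}$ satisfies $\P_1(A^c)\le C/m$. On $A$, we have $X_t\ge\omega_0/y$ throughout $I(m)$, so $y\le\sigma_t^2/X_t\le Cy$ by (\ref{scaled}). On $A^c$, we still have $y\le\sigma_t^2/X_t\le1$ there.

Let $F_v$ be the law of $\sqrt v\,\eps_t$, and let $\mathcal K$ denote the Kullback--Leibler divergence. Joint convexity and the formula for normal laws give
\[
\mathcal K(F_v,F_{v'})\le\{v/v'-1-\log(v/v')\}/2.
\]
The form of (\ref{mix}) gives $F_1\ge qF_y$, and hence $\mathcal K(F_v,F_1)\le\mathcal K(F_v,F_y)+\log(1/q)$. In the chain rule, each date of the middle regime thus contributes at most $C$. Each date of $I(m)$ contributes at most $C$ on $A$ and at most $m/2$ on $A^c$. Therefore $\mathcal K(\P_1,\P_0)\le C_1m$, where $C_1$ does not depend on $\delta$.

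The event $B=B_n\cup\{\Lambda_n(\hth_n)>\sqrt n\}$ has $\P_0(B)\le Cn^{-r/2}$. The data-processing inequality yields
\[
\P_1(B)\le\frac{\mathcal K(\P_1,\P_0)+\log2}{\log\{1/\P_0(B)\}}\le\frac{2C_1\delta}r+o(1).
\]
Take $\delta=r/(8C_1)$, so that $\P_1(A\setminus B)\ge3/4-o(1)$. On $A\setminus B$, (\ref{stuck}) gives
\[
\Lambda_m(\hth_n)\ge L_{I(m)}(\theta^{(y)},\hth_n)\ge\frac12\sum_{t\in I(m)}\Bigl(\log\frac{X_t}{2\sigma_t^2}-\eps_t^2\Bigr)\ge\frac{m^2}2-O_{\P_1}(m).
\]
The assertion follows with $c=\delta^2/4$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandi, F.~M., Kolokolov, A., Pirino, D., and Ren\`o, R. (2020). Zeros. \emph{Management Science} 66, 3466--3479.

Berkes, I., Horv\'ath, L., and Kokoszka, P. (2003). GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.

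\v{C}\'{\i}\v{z}ek, P., H\"ardle, W., and Spokoiny, V. (2009). Adaptive pointwise estimation in time-inhomogeneous conditional heteroscedasticity models. arXiv:0903.4620.

Duffy, K.~R. and Meyn, S.~P. (2014). Large deviation asymptotics for busy periods. \emph{Stochastic Systems} 4, 300--319.

Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. \emph{Mathematical Methods of Statistics} 6, 135--170.

Golubev, Y. and Spokoiny, V. (2009). Exponential bounds for minimum contrast estimators. arXiv:0901.0655.

H\"ardle, W.~K., Hautsch, N., and Mihoci, A. (2015). Local adaptive multiplicative error models for high-frequency forecasts. \emph{Journal of Applied Econometrics} 30, 529--550.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica} 131, 207--248.

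Kulik, R. and Palmowski, Z. (2011). Tail behaviour of the area under a random process, with applications to queueing systems, insurance and percolations. arXiv:1102.1095.

Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.

Lesmond, D.~A., Ogden, J.~P., and Trzcinka, C.~A. (1999). A new estimate of transaction costs. \emph{Review of Financial Studies} 12, 1113--1141.

Mercurio, D. and Spokoiny, V. (2004). Statistical inference for time-inhomogeneous volatility models. \emph{Annals of Statistics} 32, 577--602.

Mikosch, T. and St\u{a}ric\u{a}, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Annals of Statistics} 28, 1427--1451.

Spokoiny, V. (2009). Multiscale local change point detection with applications to value-at-risk. \emph{Annals of Statistics} 37, 1405--1436.

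Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Annals of Statistics} 40, 2877--2909.

\endgroup
\end{document}
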